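# Mode Collapse instead of Memorization: The Other Objective of the Bias Potential Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias potential model has two convex training objectives. For one of them, Yang and E proved that early stopping generalizes while long training ends in memorization or divergence, and they suggested that expressive models cannot avoid memorization. We show that this picture does not extend to the other objective. For ReLU random features on a sphere of any dimension $d$, gradient flow first generalizes and then puts its mass near the *least* likely points of the target. For the regularized model we locate the breakdown exactly. There is a threshold $T_n=c\,n^{1+3/d}(\log n)^{-3/d}$ such that the model is consistent when the inverse penalty is $(1-\epsilon)T_n$ and has collapsed when it is $(1+\epsilon)T_n$. In both cases we determine the test error after collapse to leading order.

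## 1 Introduction

A model that learns a distribution $Q_*$ sees only the empirical distribution $Q_*^{(n)}$ of $n$ samples. One therefore expects an expressive model to reproduce $Q_*^{(n)}$ if it is trained for too long.

Yang and E [1] made this precise for the bias potential model $Q\propto e^{-V}P$. They introduced it with two objectives,
$$L^-(V)=\mathbb E_{Q_*}[V]+\log\mathbb E_P[e^{-V}],\qquad L^+(V)=-\mathbb E_P[V]+\log\mathbb E_{Q_*}[e^{V}].$$
The second is the original objective of variationally enhanced sampling [2]. Both are convex, they have the same minimizers, and they obey the same $O(1/t)$ bound under gradient flow [1, Proposition 3.1]. The finite-sample results of [1], however, treat only $L^-$. This leaves two questions.

1. **Is memorization inevitable?** The discussion in [1] suggests that it is, once the model is expressive enough. The objective $L^+$ is the closest test case.

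2. **How much regularization is necessary?** Complexity bounds give sufficient conditions for generalization. They do not say where it stops, or what the model produces afterwards.

We answer both questions for $L^+$, with ReLU random features on the sphere $\mathbb S^d$. Let $q$ be the target density and let
$$T_n=c_d\,\frac{(n\min q)^{1+3/d}}{(\log n)^{3/d}},$$
where $c_d$ is defined by an obstacle problem.

- Gradient flow has test error $O(n^{-1/2})$ at time $\sqrt n$. At all times $t\ge T_n^2$, its mass lies near the minimizers of $q$, and its test error is $(1+o(1))(t/T_n)\log n$.
- With the penalty $\|V\|_{\mathcal H}^2/2\tau$, the test error tends to zero for $1\ll\tau\le(1-\epsilon)T_n$. For $\tau\ge(1+\epsilon)T_n$, the same collapse occurs and the test error is $(1+o(1))(\tau/T_n-1)\log n$.

In particular, if $q$ has a unique minimizer, an overtrained model generates essentially that one point.

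Section 2 fixes the model, Section 3 states the results, Section 4 proves them, and Section 5 discusses what remains open.

**Notation.** We write $|D|$ for Lebesgue measure and $B(z,r)$ for a ball, with chordal distance on the sphere. "With high probability" means with probability tending to 1 as $n\to\infty$, and $O_p,o_p$ denote orders in probability. The dimension and the target are fixed, and constants $c,C$ may depend on them. Throughout,
$$\alpha=d+3,\qquad s=\alpha/2 .$$

### 1.1 Related works

- **Memorization.** The closest work is [1], surveyed in [3]. Training on $L^-$ is an entropic mirror flow, whose convergence to atomic measures is quantified in [4]. The separation between generalization and memorization times in diffusion models is studied in [5, 6]. In these works the endpoint of training is the data.

- **Density ratio estimation.** $L^+$ is the Donsker–Varadhan, or log-linear KLIEP, loss [7]. Rates for related regularized estimators are proved in [8], and poor sample efficiency for distant distributions is documented in [9]. Banzato et al. [10] characterize when the parametric empirical loss has a minimizer. So it is known that this loss can be unbounded below. To our knowledge, the location of the collapse and the sharp threshold are new.

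- **Quadrature and spacings.** The limiting velocity of our flow is the residual of the best kernel quadrature with convex weights. Positive quadrature rules are studied in [11, 12] through their worst-case error, whereas we need the value and the location of the residual's minimum. That the largest gaps of a sample lie where the density is smallest is classical [13]; see [14] for multivariate spacings.

- **Methods.** Deducing a priori bounds from rescaling and a Liouville theorem goes back to Gidas and Spruck [15]. Our limit equation is a relative of the biharmonic obstacle problem [16]. Lemma 4.6 is a quantitative case of the principle that a contraction drifts with its minimal velocity [17]. The competition between the number and the depth of rare wells resembles the random energy model [18].

## 2 Bias Potential Model

### 2.1 Function representation

Let $\mathbb S=\mathbb S^d\subset\mathbb R^{d+1}$ with $d\ge1$. Let $\omega$ be its area and $P$ its uniform distribution. The potential is the ReLU random feature model
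$$V(x)=\mathbb E_{\rho_0(w,b)}\big[a(w,b)\,(w\cdot x+b)_+\big],\qquad \rho_0\text{ uniform on }\mathbb S\times[-1,1].$$
Scaling $\rho_0$ into the $\ell^1$ ball, as in [1], only changes the unit of time. Bach [19] showed that the kernel is
$$k(x,y)=\frac16+\frac{x\cdot y}{2(d+1)}+\beta|x-y|^3,\qquad \beta=\frac{\mathbb E|w_1|^3}{24},\tag{1}$$
and that its RKHS on the unit ball of $\mathbb R^{d+1}$ is the Sobolev space of order $(d+4)/2$.

By the trace theorem, the RKHS $\mathcal H$ on $\mathbb S$ is $H^s(\mathbb S)$ with an equivalent norm. Hence $\mathcal H$ contains all smooth functions and is dense in $C(\mathbb S)$, and the eigenvalues of $k$ on $L^2(P)$ satisfy $\lambda_j\le Cj^{-\alpha/d}$. Since $k(x,x)\le1$, we have $\|V\|_\infty\le\|V\|_{\mathcal H}$. For a measure $m$, write $Km=\int k(\cdot,y)\,dm(y)$.

### 2.2 Distribution representation and training objective

A potential generates the distribution $Q(V)=e^{-V}P/\mathbb E_P[e^{-V}]$. As in [1], the target belongs to the model:
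$$Q_*=qP,\qquad q=e^{-V_*},\qquad V_*\in\mathcal H .$$
Put $q_{\min}=\min q$ and $\mathcal M=\{q=q_{\min}\}$. Given i.i.d. samples $x_1,\dots,x_n$ from $Q_*$, the empirical version of $L^+$ and its gradient in $\mathcal H$ are
$$L^{(n)}(V)=-\mathbb E_P[V]+\log\mathbb E_{Q_*^{(n)}}[e^V],\qquad \nabla L^{(n)}(V)=K(\nu_V-P),\qquad \nu_V=\frac{e^VQ_*^{(n)}}{\mathbb E_{Q_*^{(n)}}[e^V]}.$$

### 2.3 Training rule

Gradient flow on the parameter function $a$ induces
$$\frac{d}{dt}V_t=-\nabla L^{(n)}(V_t),\qquad V_0=0,\qquad Q_t=Q(V_t).$$
The regularized model is
$$V^\tau=\operatorname*{argmin}_{V\in\mathcal H}\Big\{L^{(n)}(V)+\frac{\|V\|_{\mathcal H}^2}{2\tau}\Big\},\qquad Q^\tau=Q(V^\tau).$$
This is the penalized form of the norm constraint in [1, Section 3.4].

## 3 Training Dynamics

### 3.1 Generalization ability

Early in training, $L^+$ behaves as well as $L^-$. The following consequence of standard arguments is included for contrast.

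**Proposition 3.1 (Early stopping).** At $t=\sqrt n$ we have $KL(Q_*\|Q_t)=O_p(n^{-1/2})$, with constants depending only on $\|V_*\|_{\mathcal H}$.

### 3.2 An obstacle problem

Late in training, the term $-\mathbb E_P[V]$ pushes the potential up everywhere, and the samples hold it down. Over a gap in the sample the potential bulges upward. Because it resists bending, it dips next to the gap, and there $e^{-V}$ is large.

To describe the dip, let $A=(-\Delta)^s$ be the Fourier multiplier $|\xi|^\alpha$ on $\mathbb R^d$. Let $\mathcal U$ be the class of bounded continuous functions $u$ with $|\{u>0\}|<\infty$ such that
$$Au=1-\mu,\qquad \mu\ge0,\qquad u=0\quad\mu\text{-a.e.}\tag{2}$$
for some tempered measure $\mu$. The deepest dip that a gap of unit volume can produce is
$$\kappa=\sup\big\{-u(0)\ :\ u\in\mathcal U,\ |\{u>0\}|\le1\big\}.$$
Write $\langle f,g\rangle_s=\int A^{1/2}f\,A^{1/2}g$ and $[f]^2=\langle f,f\rangle_s$.

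**Proposition 3.2 (Obstacle problem).**

1. Every $u\in\mathcal U$ lies in $L^1\cap H^s$ and satisfies $[u]^2=\int u$. In particular, $u\le0$ implies $u=0$.
2. Let $u,u'\in\mathcal U$ have measures $\mu,\mu'$. If $u\le0$ $\mu'$-a.e. and $u'\le0$ $\mu$-a.e., then $u=u'$.
3. We have $0<\kappa<\infty$, and $\inf u\ge-\kappa\,|\{u>0\}|^{\alpha/d}$ for every $u\in\mathcal U$.

**Example.** Let $d=1$, and let $\varrho\in(0,1)$ solve $\varrho^3+3\varrho^2=1$. Define
$$24\,u(x)=\begin{cases}0,&x\le-\varrho,\\ x(x+\varrho)^3,&-\varrho\le x\le0,\\ x(1-x)(\varrho^3+x-x^2),&0\le x\le1/2,\end{cases}$$
and extend by $u(1-x)=u(x)$. Then $u\in\mathcal U$. It is positive exactly on $(0,1)$ and has a dip of depth $9\varrho^4/2048$ on each side.

The operator $A$ enters because the cubic term of (1) is its fundamental solution:
$$A|x|^3=\gamma_d\,\delta_0,\qquad \gamma_d=3\cdot2^{d+1}\pi^{(d-1)/2}\,\Gamma\big(\tfrac{d+3}{2}\big).\tag{3}$$
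We define the threshold by
$$T_n=\frac{1}{\beta\gamma_d\,\kappa\,\omega^{3/d}}\cdot\frac{(nq_{\min})^{1+3/d}}{(\log n)^{3/d}}.\tag{4}$$

### 3.3 Mode collapse

**Theorem 3.3 (Collapse onto the least likely points).** Let $F\subset\mathbb S$ be closed and disjoint from $\mathcal M$. There is $c>0$ such that for every $\delta>0$, with high probability, simultaneously for all $t\ge T_n^2$,
$$Q_t(F)\le n^{-ct/T_n}\qquad\text{and}\qquad (1-\delta)\frac{t\log n}{T_n}\le KL(Q_*\|Q_t)\le(1+\delta)\frac{t\log n}{T_n}.$$

Suppose that $\mathcal M=\{x_\dagger\}$. Then $\sup_{t\ge T_n^2}W_2(Q_t,\delta_{x_\dagger})\to0$ in probability. Since $Q_*^{(n)}\to Q_*$, the trajectory stays at distance $W_2(\delta_{x_\dagger},Q_*)+o_p(1)$ from both the target and the training set.

**Remark.** The objective causes this behavior. With the same sphere and kernel, the flow of $L^-$ memorizes. Indeed, a convex gradient flow started at $0$ satisfies $\|\nabla L(V_t)\|\le\|\nabla L(W)\|+\|W\|/t$ for every $W$ [20, Théorème 3.2]. For the empirical $L^-$, the gradient at $W$ is $K(Q_*^{(n)}-Q(W))$, which can be made arbitrarily small. So that flow converges weakly to $Q_*^{(n)}$.

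### 3.4 Regularization

**Theorem 3.4 (Sharp threshold).** Let $\epsilon\in(0,1)$ and $\tau=\tau_n\to\infty$.

1. If $\tau\le(1-\epsilon)T_n$, then $KL(Q_*\|Q^\tau)\to0$ in probability.
2. If $\tau\ge(1+\epsilon)T_n$, then
$$KL(Q_*\|Q^\tau)=(1+o_p(1))\Big(\frac{\tau}{T_n}-1\Big)\log n .$$
Moreover, for each closed $F$ disjoint from $\mathcal M$, there is $c>0$ such that $Q^\tau(F)\le n^{-c\tau/T_n}$ with high probability.

Informally, the transition is abrupt for the following reason. Put $\theta=\tau/T_n$. The deepest dips have depth $\theta\log n$, and they lie near $\mathcal M$ because the largest gaps do. For $a\in[0,1]$, dips of depth $a\theta\log n$ occupy a fraction $n^{-a^{d/\alpha}}$ of the sphere, so they contribute $n^{a\theta-a^{d/\alpha}}$ to the partition function. The exponent is convex in $a$. Its maximizer therefore jumps from $a=0$ to $a=1$ as $\theta$ crosses 1.

## 4 Proofs

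### 4.1 Proof of Generalization Ability

Let $g_*=\nabla L^{(n)}(V_*)$. Since $e^{V_*}Q_*=P$, Chebyshev's inequality in $\mathbb R$ and in $\mathcal H$ gives
$$\mathbb E_{Q_*^{(n)}}[e^{V_*}]=1+O_p(n^{-1/2}),\qquad \|g_*\|_{\mathcal H}=O_p(n^{-1/2}).\tag{5}$$

*Proof of Proposition 3.1.* Put $W=V_t-V_*$. The Lyapunov function from the proof of [1, Proposition 3.1] is nonincreasing for any convex loss, so
$$t\big(L^{(n)}(V_t)-L^{(n)}(V_*)\big)+\tfrac12\|W\|_{\mathcal H}^2\le\tfrac12\|V_*\|_{\mathcal H}^2 .$$
By convexity, the first term is at least $-t\|g_*\|_{\mathcal H}\|W\|_{\mathcal H}$. Hence $\|W\|_{\mathcal H}=O_p(1)$ at $t=\sqrt n$.

On a fixed ball of $\mathcal H$, symmetrization and contraction give $\sup|L^{(n)}-L^+|=O_p(n^{-1/2})$. Therefore
$$\log\mathbb E_P\big[e^{W-\mathbb E_PW}\big]=L^+(V_t)-L^+(V_*)=O_p(n^{-1/2}).$$
For bounded $W$, the left side and $KL(Q_*\|Q_t)=\log\mathbb E_{Q_*}[e^{-W+\mathbb E_{Q_*}W}]$ are both comparable to $\operatorname{Var}_P(W)$. ∎

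### 4.2 Proof for the Obstacle Problem

We use two standard facts. For a Schwartz function $\varphi$, we have $A\varphi(x)=O((1+|x|)^{-d-\alpha})$. Outside the support of $\varphi$,
$$|A\varphi(x)|\le C\|\varphi\|_{L^1}\operatorname{dist}(x,\operatorname{supp}\varphi)^{-d-\alpha}.\tag{6}$$
Equations involving $Au$ are tested against Schwartz functions. Since $\alpha\ge4$, this makes sense for $u=O(|x|^{7/2})$.

**Lemma 4.1.** Let $u$ be continuous with $|u(x)|\le\Lambda(1+|x|)^b$, where $b\in\{0,7/2\}$. Suppose that $Au=h-\mu$ with $|h|\le2$ and $\mu\ge0$. Then for every $\chi\in C_c^\infty$ and $y\in\mathbb R^d$,
$$\mu(B(y,1))+\|u\|_{C^2(B(y,1))}+\|\chi(\cdot-y)u\|_{H^s}\le C_{\Lambda,\chi}(1+|y|)^b .$$

*Proof.* Testing against translates of a nonnegative bump function gives the bound on $\mu$.

Let $\zeta\in C_c^\infty$ be even and equal to 1 near the origin. Let $E$ be the inverse Fourier transform of $(1-\zeta)|\xi|^{-\alpha}$. As $\alpha=d+3$, we have $E\in C^2\cap H^s$. Away from the origin $E$ is smooth, and all its derivatives decay rapidly at infinity. Testing the equation against $E*\varphi$ yields
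$$u=\check\zeta*u+E*(h-\mu).$$
Split $h-\mu$ into its restrictions to unit cubes and apply Minkowski's inequality. This gives the other two bounds. ∎

*Proof of Proposition 3.2.* **Part 1.** Fix smooth cutoffs $\chi,\psi$ with values in $[0,1]$. Let $\chi$ equal 1 on $B(0,1)$ and be supported in $B(0,2)$. Let $\psi$ equal 1 on $B(0,3)$ and be supported in $B(0,4)$. For $R\ge1$, put $\chi_y=\chi((\cdot-y)/R)$, define $\psi_y$ likewise, and let
$$e(R)=\sup_y\Big([\chi_yu]^2+\int\chi_y^2|u|\Big).$$
This is finite by Lemma 4.1. Constants below may depend on $\|u\|_\infty$, but not on $R$ or $y$.

Since $u^2\le C|u|$, we have $\|\chi_yu\|_{H^s}^2\le Ce(R)$. A partition of unity at scale $R$ writes $\psi_yu$ as a sum of boundedly many functions $\chi_{y'}u$, each multiplied by a function with uniformly bounded derivatives. Hence also $\|\psi_yu\|_{H^s}^2\le Ce(R)$.

With $\langle\xi\rangle=1+|\xi|$, we have
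$$\big||\xi|^\alpha-|\xi'|^\alpha\big|\le C|\xi-\xi'|\langle\xi-\xi'\rangle^s\langle\xi\rangle^s\langle\xi'\rangle^s,\qquad \int|\xi|\langle\xi\rangle^s|\hat\chi_y(\xi)|\,d\xi\le\frac CR .$$
Plancherel's identity and Young's inequality then give the commutator bound
$$\big|\langle f,\chi_yg\rangle_s-\langle\chi_yf,g\rangle_s\big|\le\frac CR\|f\|_{H^s}\|g\|_{H^s}.\tag{7}$$

Test (2) against mollifications of $\chi_y^2u$ and pass to the limit. The $\mu$-term vanishes. Writing $u=\psi_yu+(1-\psi_y)u$ and using (6), we get
$$\int\chi_y^2u=\langle\psi_yu,\chi_y^2u\rangle_s+O\Big(R^{-\alpha}\int\chi_y^2|u|\Big).$$
By (7) with $f=\psi_yu$ and $g=\chi_yu$, the right side equals $[\chi_yu]^2+O(e(R)/R)$. Substituting $u=2u_+-|u|$ on the left gives
$$e(R)\le2\|u_+\|_{L^1}+Ce(R)/R .$$
Here $\|u_+\|_{L^1}<\infty$, because $u$ is bounded and $|\{u>0\}|<\infty$. So $e(R)$ stays bounded as $R\to\infty$, and $u\in L^1\cap H^s$.

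It follows that
$$\langle u,w\rangle_s=\int w\,dx-\int w\,d\mu\tag{8}$$
for every compactly supported $w\in H^s$. Now let $w\in L^1\cap H^s$ satisfy $w\le0$ $\mu$-a.e. Applying (8) to $\chi(\cdot/R)w$ and letting $R\to\infty$ gives $\langle u,w\rangle_s\ge\int w$, with equality if $w=0$ $\mu$-a.e. The choice $w=u$ proves Part 1.

**Part 2.** The last inequality gives $\langle u,u'\rangle_s\ge\int u'=[u']^2$, and by symmetry $\langle u,u'\rangle_s\ge[u]^2$. Thus $[u-u']^2\le0$, and $u=u'$.

**Part 3.** The class $\mathcal U$ is invariant under translations and under $u\mapsto\lambda^\alpha u(\cdot/\lambda)$. This gives the stated bound on $\inf u$.

Splitting the Fourier integral at a small frequency shows that, for every $\delta>0$,
$$\|w\|_\infty\le\delta\|w\|_{L^1}+C_\delta[w].\tag{9}$$
If $u\in\mathcal U$ and $|\{u>0\}|\le1$, then Part 1 gives $[u]^2+\|u\|_{L^1}=2\|u_+\|_{L^1}\le2\|u\|_\infty$. By (9) with $\delta=1/4$, we get $\|u\|_\infty\le C$. Hence $\kappa<\infty$.

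To show that $\kappa>0$, let $B$ be the open unit ball. Minimize
$$I(w)=\tfrac12[w]^2-\int w=\tfrac12[w]^2+\|w\|_{L^1}-2\int_Bw_+$$
over $w\in L^1\cap H^s$ with $w\le0$ outside $B$. By (9), a minimizing sequence is bounded in $L^1$ and $L^\infty$, and hence in $H^s$. A subsequence converges weakly in $H^s$ and locally uniformly. By lower semicontinuity, its limit $u$ is a minimizer.

Nonpositive perturbations show that $\mu=1-Au\ge0$. Perturbations of either sign show that $\mu$ vanishes on $B\cup\{u<0\}$. So $u\in\mathcal U$ and $u\ne0$.

Suppose that $u\ge0$. Then $u$ is supported in $\overline B$, and both $u$ and $\nabla u$ vanish on $\operatorname{supp}\mu$. For $\lambda\in(1,2)$, let $w=u(\cdot/\lambda)$. Lemma 4.1 gives $w\le C(\lambda-1)^2$ on $\operatorname{supp}\mu$. Also $[w]=\lambda^{-3/2}[u]\le[u]$. By (8),
$$[u]^2\ge\langle u,w\rangle_s\ge\lambda^d[u]^2-C(\lambda-1)^2 .$$
This fails for $\lambda$ close to 1. So $u$ takes a negative value, and $\kappa>0$ by translation and scaling. ∎

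### 4.3 Rescaling the Regularized Potential

In Sections 4.3–4.5, fix a sequence $\tau=\tau_n\to\infty$. Constants may depend on this sequence. Write
$$V=V^\tau,\qquad U=V-\log\mathbb E_{Q_*^{(n)}}[e^V],\qquad \nu=e^UQ_*^{(n)} .$$
The optimality condition is $V=\tau K(P-\nu)$. The event $G=\{\|g_*\|_{\mathcal H}\le n^{-1/4}\}$ has high probability by (5).

Monotonicity of the gradient gives $\langle V/\tau+g_*,V-V_*\rangle_{\mathcal H}\le0$. Hence $\|V-V_*\|_{\mathcal H}\le\|V_*\|_{\mathcal H}+\tau\|g_*\|_{\mathcal H}$. On $G$, therefore,
$$\|U\|_\infty\le2\|V\|_{\mathcal H}\le2\tau\epsilon_n,\qquad \epsilon_n:=2\|V_*\|_{\mathcal H}/\tau+n^{-1/4}\to0.\tag{10}$$

By (1), the function $U/\tau-\beta\int|\cdot-y|^3d(P-\nu)(y)$ is affine. Its coefficients are $O(\epsilon_n)$ on $G$, since $|U-V|\le\|V\|_\infty$ and $\int y_i\,d(P-\nu)=\langle y_i,V\rangle_{\mathcal H}/\tau$.

The operator $f\mapsto\int|\cdot-y|^3f(y)\,dP(y)$ multiplies constants by a positive number. It multiplies linear functions by a negative number, because $|x-y|^3$ is strictly decreasing in $x\cdot y$. So the affine part can be absorbed, and on $G$,
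$$U(x)=\tau\beta\int|x-y|^3\,d(fP-\nu)(y),\qquad \|f-1\|_\infty\le C\epsilon_n.\tag{11}$$

To a height $M>0$ we attach the length
$$\ell(M)=\Big(\frac{\omega M}{\beta\gamma_d\,\tau}\Big)^{1/\alpha}.$$
For each $z\in\mathbb S$, fix an inverse stereographic projection $\pi_z:\mathbb R^d\to\mathbb S\setminus\{-z\}$ with $\pi_z(0)=z$, normalized so that
$$|\pi_z(x)-\pi_z(y)|=J(x)J(y)|x-y|,\qquad |\pi_z(x)+z|=2J(x),\qquad J(x)=(1+|x|^2/4)^{-1/2}.$$
Its area element is $J^{2d}dx$. The *chart at* $(z,M)$ is $\Phi(x)=\pi_z(\ell x)$ with $\ell=\ell(M)$. If $\ell\le1$, then $B(z,\ell)\subset\Phi(B(0,2))$. A set $D\subset\mathbb R^d$ is called *vacant* if $\Phi(D)$ contains no sample.

The next lemma is deterministic.

**Lemma 4.2.** Take sample sets in $G$ along a sequence $n\to\infty$, and charts $\Phi_n$ at $(z_n,M_n)$ with $M_n\to\infty$ and $\ell_n=\ell(M_n)\to0$. Suppose that, for some fixed $\Lambda$ and some $N_n\to\infty$,
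$$|U(x)|\le\Lambda M_n\max\Big\{1,\frac{|x-z_n|}{N_n\ell_n}\Big\}^{1/2}\quad\text{for all }x\in\mathbb S.\tag{12}$$
Suppose also that the measures $m_n(D)=\ell_n^{-d}Q_*^{(n)}(\Phi_n(D))$ are bounded on each ball.

Then a subsequence of $U\circ\Phi_n/M_n$ converges locally uniformly to a bounded function $u$. It satisfies $Au=1-\mu$ with $\mu\ge0$, and $u\ge0$ $\mu$-a.e. An open set that is eventually vacant has $\mu$-measure zero. Moreover:

1. If $\liminf m_n(B)>0$ for every ball $B$, then $u=0$.
2. If $\log(n\ell_n^d)=o(M_n)$, then every compact subset of $\{u>0\}$ is eventually vacant along the subsequence, and $u$ satisfies (2).

*Proof.* Put $J_n=J(\ell_n\cdot)$ and
$$u_n=\frac{U\circ\Phi_n}{M_nJ_n^3},\qquad h_n=(f\circ\Phi_n)J_n^{2d+3},\qquad \mu_n=\omega J_n^3\,e^{U\circ\Phi_n}m_n .$$
Changing variables in (11) gives
$$u_n(x)=\gamma_d^{-1}\int|x-y|^3\big(h_n(y)\,dy-d\mu_n(y)\big)+\text{const},$$
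where the constant accounts for a possible sample at $-z_n$. By (3), $Au_n=h_n-\mu_n$.

Condition (12) gives $|u_n(x)|\le\Lambda(1+|x|)^{7/2}$ for large $n$, and $\limsup|u_n(x)|\le\Lambda$ for each $x$. By Lemma 4.1, along a subsequence $u_n\to u$ locally uniformly and $\mu_n\to\mu$ vaguely. Also $h_n,J_n\to1$ locally uniformly. The polynomial bounds on $u_n$ and $\mu_n$ let us pass to the limit in the equation.

For an open set $O$ we have $\mu(O)\le\liminf\mu_n(O)$, which proves the claim about vacant sets. On a ball whose closure lies in $\{u<0\}$, the factor $e^{U\circ\Phi_n}$ tends to zero uniformly while $m_n$ stays bounded. Hence $\mu(\{u<0\})=0$.

On a compact set $D\subset\{u>0\}$, we eventually have $e^{U\circ\Phi_n}\ge e^{cM_n}$. Since $\mu_n(D)$ is bounded,
$$m_n(D)\le Ce^{-cM_n}.$$
In case 1 this forces $u\le0$. Then $u\in\mathcal U$, and $u=0$ by Proposition 3.2. In case 2, a single sample would contribute $1/(n\ell_n^d)=e^{-o(M_n)}$ to $m_n(D)$. So $D$ is eventually vacant, and $\mu(\{u>0\})=0$. ∎

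### 4.4 Estimating the Dips

Put $\theta=\tau/T_n$ and $M_*=\theta\log n$. Definition (4) is chosen so that
$$n\,\ell(aM_*)^d=(a\kappa)^{d/\alpha}\,\frac{\omega\log n}{q_{\min}}\qquad(a>0).\tag{13}$$
Fix $a>0$ and a bounded measurable set $D$. In the chart at $(z,aM_*)$ we then have, uniformly in $z$,
$$nQ_*(\Phi(D))=(a\kappa)^{d/\alpha}\,|D|\Big(\frac{q(z)}{q_{\min}}+o(1)\Big)\log n.\tag{14}$$

We first prove a tail bound that holds at all large heights but has no sharp constant. Define
$$p(M)=\sup_{z\in\mathbb S}\ \mathbb P\Big(G\cap\Big\{\sup_{B(z,\ell(M))}|U|\ge M\Big\}\Big).$$

**Lemma 4.3.** There is an integer $N$ such that for all $n\ge N$ and $M\ge N$,
$$p(M)\le C\exp\big(-c\,(M/M_*)^{d/\alpha}\log n\big).$$

*Proof.* By (10), $p(M)=0$ unless $\ell(M)^\alpha\le C\epsilon_n$. So we may assume that $\ell=\ell(M)\le1$.

Enumerate the rational balls of $\mathbb R^d$ as $B_1,B_2,\dots$. We claim that there is $N$ with the following property. Whenever $n,M\ge N$, the event $G$ holds, and $\sup_{B(z,\ell)}|U|\ge M$, at least one of two alternatives holds in the chart at $(z,M)$:

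- (i) $Q_*^{(n)}(\Phi(B_i))/Q_*(\Phi(B_i))\notin[\frac12,2]$ for some $i\le N$;
- (ii) $|U(x)|>2M\max\{1,|x-z|/(N\ell)\}^{1/2}$ for some $x\in\mathbb S$.

Otherwise, take a counterexample for each $N$ and let $N\to\infty$. Then $\ell\to0$ by (10). The failure of (i) and (ii) provides the hypotheses of Lemma 4.2(1), so the limit is $u=0$. But $\sup_{B(0,2)}|u|\ge1$. This contradiction proves the claim, and we fix such an $N$.

By Chernoff's bound, (i) has probability at most $Ce^{-cn\ell^d}$. If (ii) holds, let $j\ge1$ be minimal with $|x-z|\le4^jN\ell$. Then $|U(x)|>2^jM$. The ball of radius $4^jN\ell$ about $z$ is covered by $C4^{jd}$ balls of radius $\ell\le\ell(2^jM)$. Hence, for all $M\ge N$,
$$p(M)\le Ce^{-cn\ell(M)^d}+C\sum_{j\ge1}4^{jd}\,p(2^jM).\tag{15}$$

Choose $C_1$ so large that $C\sum_{j\ge1}4^{jd}C_1^{-j}\le\frac12$. The number $\bar p=\max_{i\ge0}C_1^i\,p(2^iM)$ is finite, since $p$ vanishes at large heights. Applying (15) at each height $2^iM$ gives
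$$\bar p\le C\max_{i\ge0}C_1^i\exp\big(-c\,2^{id/\alpha}n\ell^d\big)+\bar p/2 .$$
If $n\ell^d\ge1$, this yields $p(M)\le\bar p\le C'e^{-cn\ell^d/2}$. If $n\ell^d<1$, the same bound on $p(M)$ is trivial after enlarging $C'$. Now use (13). ∎

Integrating the tail gives
$$\mathbb E_P|U|=O_p\big(1+M_*(\log n)^{-\alpha/d}\big).\tag{16}$$
A union bound over $O(n)$ balls shows that, for a large constant $\Lambda$, with high probability
$$\|U\|_\infty\le\max\{N,\Lambda M_*\}.\tag{17}$$

For the rest of this subsection, assume that $\inf_n\theta>0$. Put $r=\ell(M_*)$, so that $nr^d\asymp\log n$. Let $G'$ be the event that $G$ and (17) hold and that $Q_*^{(n)}(B(z,r))\le\Lambda r^d$ for all $z$. For large $\Lambda$, Chernoff's bound and a covering argument show that $G'$ has high probability.

On $G'$, all the hypotheses of Lemma 4.2(2) hold at the heights $M_n=aM_*$, for any fixed $a>0$ and any centers $z_n$.

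**Lemma 4.4 (Upper bound).** Fix $a,\eta>0$. For all large $n$ and all $z\in\mathbb S$,
$$\mathbb P\Big(G'\cap\Big\{\inf_{B(z,\ell(aM_*))}U\le-aM_*\Big\}\Big)\le n^{\eta-a^{d/\alpha}q(z)/q_{\min}} .$$

*Proof.* Fix $\delta\in(0,1)$. Let $D_1,D_2,\dots$ enumerate the finite unions of closed dyadic cubes of volume at least $(1-\delta)\kappa^{-d/\alpha}$. We claim that there is $m$ such that, for all $n\ge m$ and all $z$, the event in question forces one of $D_1,\dots,D_m$ to be vacant in the chart at $(z,aM_*)$.

Otherwise, take a counterexample for each $m$ and apply Lemma 4.2(2). The limit $u$ satisfies (2) and $\inf u\le-1$. Either $|\{u>0\}|=\infty$, or $u\in\mathcal U$ and Proposition 3.2(3) gives $|\{u>0\}|\ge\kappa^{-d/\alpha}$. In both cases the open set $\{u>0\}$ contains some $D_i$. This $D_i$ is eventually vacant, which is a contradiction.

By (14), the probability is therefore at most $m\,n^{-(1-\delta-o(1))a^{d/\alpha}q(z)/q_{\min}}$. Take $\delta$ small. ∎

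**Lemma 4.5 (Lower bound).** Fix $a\in(0,1)$. With high probability, $P(\{U\le-aM_*\})\ge1/n$.

*Proof.* We find a nearly optimal gap in the sample, and then show that it determines the potential nearby.

By the definition of $\kappa$ and by scaling, there is $u\in\mathcal U$ with $u(0)<-1$ whose positivity set $\Omega=\{u>0\}$ satisfies $(a\kappa)^{d/\alpha}|\Omega|<1$. Choose $\eta>0$ and a cap $O$ around a point of $\mathcal M$ such that
$$(a\kappa)^{d/\alpha}|\Omega|\,q(z)/q_{\min}\le1-2\eta\qquad\text{for }z\in O .$$
Let $y_1,y_2,\dots$ be dense in $\Omega^c$, and put
$$D_m=\{x:\ |x|\le m,\ \operatorname{dist}(x,\Omega^c)\ge1/m\}.$$
Call $z$ *$m$-good* if, in the chart at $(z,aM_*)$, the set $D_m$ is vacant and none of the open balls $B(y_i,1/m)$, $i\le m$, is vacant.

Fix $m$. Choose at least $c_mn/\log n$ centers in $O$ whose sets $\Phi(D_m)$ are disjoint, and let $X$ count the centers at which $D_m$ is vacant. By (14), each center is counted with probability at least $n^{\eta-1}$, so $\mathbb EX\to\infty$. These events are pairwise negatively correlated, because $(1-p_1-p_2)^n\le(1-p_1)^n(1-p_2)^n$. Thus $\operatorname{Var}X\le\mathbb EX$, and $X\ge\mathbb EX/2$ with high probability.

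The balls $B(y_i,1/m)$ are disjoint from $D_m$. Given that $D_m$ is vacant, each of them is vacant with probability $o(1)$, uniformly over the centers, again by (14). So the expected number of counted centers that are not $m$-good is $o(\mathbb EX)$. By Markov's inequality, an $m$-good center exists with high probability. By a diagonal argument, this remains true for some $m=m_n\to\infty$.

It remains to show that, for large $n$, the conclusion holds for every sample set in $G'$ with an $m_n$-good center $z_n$. Suppose that it fails along a sequence. Apply Lemma 4.2(2) at $(z_n,aM_*)$, and call the limit $(u',\mu')$.

Each $y_i$ is a limit of rescaled samples, so $u'(y_i)\le0$. Hence $\{u'>0\}\subset\Omega$ and $u'\in\mathcal U$. Every compact subset of $\Omega$ is eventually vacant, so $\mu'(\Omega)=0$. The measure $\mu$ of $u$ also vanishes on $\Omega$. Proposition 3.2(2) now gives $u'=u$.

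Since $u(0)<-1$, it follows that $U\le-aM_*$ on the image of a fixed ball. By (13), this image has $P$-measure at least $c(\log n)/n$, which is a contradiction. ∎

### 4.5 Proof for the Regularized Model

We use the identity
$$KL(Q_*\|Q^\tau)=\mathbb E_{Q_*}[U-V_*]+\log Z,\qquad Z=\mathbb E_P[e^{-U}].\tag{18}$$

We begin with an estimate that holds whenever $\inf_n\theta>0$. For a nonempty closed set $F$, put $a_F=(q_{\min}/\min_Fq)^{\alpha/d}\le1$. For $z\in F$, the bound of Lemma 4.4 is at most $n^{\eta-(a/a_F)^{d/\alpha}}$. Fix an integer $m$ and let $\delta=a_F/m$. A union bound over $O(n)$ balls centered in $F$ shows that, with high probability,
$$\min_FU\ge-(a_F+\delta)M_* .\tag{19}$$
On this event, $F\cap\{U\le0\}$ is covered by the layers
$$F_i=F\cap\{i\delta M_*\le-U\le(i+1)\delta M_*\},\qquad i=0,\dots,m .$$
Since $(i/m)^{d/\alpha}\ge i/m$, Lemma 4.4, Fubini's theorem and Markov's inequality give $P(F_i)\le n^{\delta-i/m}$ for all $i$, with high probability. Therefore
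$$\int_{F_i}e^{-U}dP\le n^{(1+\theta)\delta+(i/m)(\theta a_F-1)}.\tag{20}$$

*Proof of Theorem 3.4(2).* The set $\{U>0\}$ contributes at most 1 to $\int_Fe^{-U}dP$. Summing (20), with $m$ arbitrary, gives
$$\log\int_Fe^{-U}dP\le\big((\theta a_F-1)_++o_p(\theta)\big)\log n .$$
Lemma 4.5 gives $Z\ge n^{a\theta-1}$ with high probability for each $a<1$. Taking $F=\mathbb S$, for which $a_F=1$, we obtain
$$\log Z=(\theta-1+o_p(\theta))\log n .$$
By (16), the first term of (18) is $o_p(\theta\log n)$. Since $\theta-1\ge\epsilon\theta/(1+\epsilon)$, the formula for the test error follows.

If $F$ is disjoint from $\mathcal M$, then $a_F<1$, and
$$(\theta-1)-(\theta a_F-1)_+=\min\{\theta-1,\ \theta(1-a_F)\}\ge c\,\theta .$$
This gives the bound on $Q^\tau(F)=Z^{-1}\int_Fe^{-U}dP$. ∎

*Proof of Theorem 3.4(1).* **Step 1: large values of $U$ are negligible.** We show that
$$\mathbb E_P\big[(U^2+e^{-U})\mathbf 1_{|U|>N}\big]=o_p(1).\tag{21}$$
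By passing to subsequences, we may assume that either $\theta\to0$ or $\inf\theta>0$. Since $M_*\le\log n$, Lemma 4.3 gives
$$p(M)\le C\exp\big(-cM^{d/\alpha}(\log n)^{3/\alpha}\big)\qquad(M\ge N).$$
This tends to zero for each $M$, and dominated convergence handles the term $U^2$.

For a small constant $a_0>0$, the same bound is at most $Ce^{-2M}$ when $M\le a_0\log n$. So dominated convergence also handles the term $e^{-U}$ on the set $\{U\ge-a_0\log n\}$.

Consider the remaining set $\{U<-a_0\log n\}$. If $\theta\to0$, it is empty with high probability by (17). If $\inf\theta>0$, it is covered with high probability by the layers of $F=\mathbb S$ with $(i+1)\delta\ge a_0$. By (20) and $\theta\le1-\epsilon$, these layers contribute at most
$$(m+1)\,n^{2\delta-\epsilon(a_0-\delta)} .$$
This tends to zero when $\delta=1/m$ is small. Thus (21) holds.

**Step 2: consistency.** We have $L^{(n)}(V)=-\mathbb E_P[U]$, and $L^{(n)}(V_*)=-\mathbb E_P[V_*]+o_p(1)$ by (5). Comparing the penalized losses of $V$ and $V_*$ gives
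$$0\le\frac{\|V\|_{\mathcal H}^2}{2\tau}\le\mathbb E_P[U-V_*]+o_p(1).\tag{22}$$
Also $\|U\|_{\mathcal H}\le C\|V\|_{\mathcal H}$. By (21) and (22), with high probability $U$ lies in the ellipsoid
$$\mathcal E=\big\{f:\ \|f\|_{L^2(P)}^2+\|f\|_{\mathcal H}^2/\tau\le C\big\}.$$
Expand in the eigenfunctions of $k$ and apply Cauchy–Schwarz, as in [21]. The expected Rademacher complexity of $\mathcal E$ is then at most
$$C\Big(\frac{\max q}{n}\sum_j\min\{1,\tau\lambda_j\}\Big)^{1/2}\le C\Big(\frac{\tau^{d/\alpha}}{n}\Big)^{1/2}\le C(\log n)^{-3/(2\alpha)},$$
where the last step uses $\tau\le T_n$. The function $v\mapsto e^{\min\{v,N\}}$ is Lipschitz, so symmetrization and contraction give
$$\mathbb E_{Q_*}\big[e^{\min\{U,N\}}\big]\le\mathbb E_{Q_*^{(n)}}[e^U]+o_p(1)=1+o_p(1).\tag{23}$$

Let $\bar U$ be $U$ clipped to $[-N,N]$. The function $W=\bar U-V_*$ is uniformly bounded. From (21)–(23),
$$\mathbb E_P[W]\ge-o_p(1),\qquad \mathbb E_P[e^W]=\mathbb E_{Q_*}[e^{\bar U}]\le1+o_p(1).$$
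Hence $\mathbb E_P[e^W-1-W]=o_p(1)$, and so $\mathbb E_P[W^2]=o_p(1)$. Finally, (18) and (21) give
$$KL(Q_*\|Q^\tau)=\mathbb E_{Q_*}[W]+\log\mathbb E_{Q_*}[e^{-W}]+o_p(1)=o_p(1).\qquad∎$$

### 4.6 Proof of Mode Collapse

Let $g_0$ be the element of least norm in the compact convex set
$$\mathcal C=\{K(\nu-P):\ \nu\text{ a probability measure on }\{x_1,\dots,x_n\}\}.$$

**Lemma 4.6.** For every sample set and all $t,\tau>0$,
$$\|V_t+tg_0\|_{\mathcal H}^2\le2t\log n,\qquad \|V^\tau+\tau g_0\|_{\mathcal H}^2\le\tau\log n .$$

*Proof.* Let $V\in\mathcal H$ and $g=\nabla L^{(n)}(V)\in\mathcal C$. By convexity and $L^{(n)}(0)=0$,
$$\langle g,V\rangle_{\mathcal H}\ge L^{(n)}(V)\ge\max_iV(x_i)-\mathbb E_P[V]-\log n\ge\langle g_0,V\rangle_{\mathcal H}-\log n .$$
Minimality of $g_0$ gives $\langle g-g_0,g_0\rangle_{\mathcal H}\ge0$. So for all $t\ge0$,
$$-\langle g-g_0,V+tg_0\rangle_{\mathcal H}\le\log n .$$
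For $V=V_t$, the left side is $\frac{d}{dt}\frac12\|V_t+tg_0\|_{\mathcal H}^2$. For $V=V^\tau=-\tau g$ and $t=\tau$, it is $\|V^\tau+\tau g_0\|_{\mathcal H}^2/\tau$. ∎

*Proof of Theorem 3.3.* Apply Sections 4.3–4.5 with $\tau=T_n^2$, so that $M_*=T_n\log n$. For $t\ge\tau$, put
$$M_t=\frac{t\log n}{T_n},\qquad U_t=V_t-\frac t\tau\log\mathbb E_{Q_*^{(n)}}\big[e^{V^\tau}\big].$$
Then $Q_t=Q(U_t)$. By Lemma 4.6,
$$\Big\|\frac{U_t}{M_t}-\frac U{M_*}\Big\|_\infty\le\frac{\sqrt{2t\log n}+t\sqrt{(\log n)/\tau}}{M_t}\le\frac3{\sqrt{\log n}} .$$
Fix a small $\eta>0$, and combine this bound with (16), (19) and Lemma 4.5. With high probability, for all $t\ge\tau$,
$$\min_{\mathbb S}U_t\ge-(1+\eta)M_t,\qquad \min_FU_t\ge-(a_F+\eta)M_t,$$
$$P\big(\{U_t\le-(1-\eta)M_t\}\big)\ge1/n,\qquad \mathbb E_{Q_*}|U_t-V_*|\le\eta M_t .$$
Since $\log n\le M_t/T_n$, for large $n$ we obtain
$$\big|\log\mathbb E_P[e^{-U_t}]-M_t\big|\le2\eta M_t .$$
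The identity (18), applied to $U_t$, now gives $|KL(Q_*\|Q_t)-M_t|\le3\eta M_t$. We also have $Q_t(F)\le e^{-(1-a_F-3\eta)M_t}$. Since $a_F<1$, the theorem follows with $c=(1-a_F)/2$ by taking $\eta$ small. ∎

## 5 Discussion

The results limit how far the picture in [1] extends.

- Convexity, universal approximation and fast convergence on the population loss do not imply memorization. The objectives $L^-$ and $L^+$ share all three properties. Long training leads one to the training set and the other to the least likely points of the target.
- Mode collapse does not require a bad local minimum. Here it comes from the inequality $\kappa>0$, which expresses the failure of the maximum principle for the inverse of the ReLU kernel.
- The breakdown of the regularized model is abrupt. Weakening the penalty by a factor arbitrarily close to 1 can turn a vanishing test error into a diverging one.

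Three questions remain open.

- **The threshold for gradient flow.** We proved a sharp threshold only for the regularized model. For the flow, we proved collapse from time $T_n^2$ on. We expect it to begin at $(1+o(1))T_n$, and a proof would need a time-dependent version of Proposition 3.2.
- **The constant.** We do not know the value of $\kappa$ or the optimal shape of a gap.
- **Other settings.** Our asymptotics are for fixed $d$ on a space without boundary. On a cube, gaps at the boundary would compete with those near the minimizers of $q$.
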